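# On the Convergence of Structured Policy Iteration for Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Policy Iteration (S-PI) is a proximal gradient method for the linear quadratic regulator (LQR) with a convex penalty on the policy. The main theorem of Park, Rossi, Wen, Wu and Zhao (2020) asserts that it converges linearly from every stable policy, for every penalty weight. We show that **this theorem is false as stated, so no proof at full strength exists**. On a three-dimensional system with integer data and a lasso penalty, S-PI converges to the unique global minimizer, but its error after $N$ iterations is at least $1/(N+1)$. We also give a short proof of a corrected theorem. A stepsize bound of the claimed form holds for every weight, and the claimed rate holds from a near-optimal start. For small weights, a linear rate with an unavoidable prefactor holds from any stable start. Both rates follow from one inequality, with no case analysis over regularizers.

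## 1. Introduction

A feedback gain that is sparse or has low rank is easier to store and to distribute than a dense one. A natural way to obtain such a gain is to add a convex penalty to the LQR cost and run a proximal gradient method. The LQR cost is not convex, however, and its gradient dominance need not survive the penalty.

Park et al. (2020) study this method under the name Structured Policy Iteration. Their Theorem 1 says that the iterates converge to a stationary point $K^\star$, with

$$
\|K^N-K^\star\|_F^2\le\Big(1-\frac1\kappa\Big)^N\|K^0-K^\star\|_F^2,
\qquad
\kappa=\frac{1}{\eta_{\min}\,\sigma_{\min}(\Sigma_0)\,\sigma_{\min}(R)}>1. \tag{1}
$$

Here $\eta_{\min}$ bounds the stepsizes from below. It is nondecreasing in $\sigma_{\min}(\Sigma_0)$ and $\sigma_{\min}(Q)$. It is nonincreasing in the weight $\lambda$, in $\|A\|,\|B\|,\|R\|$, in the initial objective value, and in a distance bound $\Delta$.

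Their proof uses a strong convexity lemma that omits one term of an exact identity. Keeping that term explains both when (1) fails and when it holds.

**Summary of contributions.**

- We disprove (1). With the lasso or nuclear norm, convergence can be sublinear under the initialization and linesearch parameters of Park et al. With any regularizer and an arbitrarily small weight, the distance to the limit can increase (in Section 3).
- We prove one explicit stepsize bound for all nonnegative convex regularizers. It replaces the penalty-by-penalty Lemmas 3 and 4 of Park et al. (in Section 2.3).
- We prove (1) from a near-optimal start, and a version with a prefactor from any stable start when the weight is small. These proofs use only linear algebra and elementary convexity (in Section 2.3).

### 1.1. Preliminary and background

**Notations.** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$. The smallest singular value is $\sigma_{\min}$, and $\preceq$ is the semidefinite order.

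**Classic LQR.** The dynamics are $x_{t+1}=Ax_t+Bu_t$, the stage cost is $x_t^TQx_t+u_t^TRu_t$, and $\Sigma_0=\mathbf E[x_0x_0^T]$. A policy $u_t=Kx_t$ is *stable* if $M_K=A+BK$ has spectral radius below one. For stable $K$, the Lyapunov equations

$$
P_K=Q+K^TRK+M_K^TP_KM_K,\qquad \Sigma_K=\Sigma_0+M_K\Sigma_KM_K^T \tag{2}
$$

have unique solutions, and the expected total cost is

$$
f(K)=\operatorname{Tr}(P_K\Sigma_0)=\operatorname{Tr}\big((Q+K^TRK)\Sigma_K\big). \tag{3}
$$

Put $H_K=R+B^TP_KB$ and $E_K=RK+B^TP_KM_K$. Then $\nabla f(K)=2E_K\Sigma_K$. The Riccati policy $K^{\mathrm{lqr}}$ minimizes $f$.

### 1.2. Related work

**Policy gradient for LQR.** Fazel et al. (2018) proved linear convergence without a penalty. Our Lemma 1 is their cost difference identity, and our Lemma 2 is a variant of their covariance perturbation bound. We reprove both. The proof of Theorem 1(c) extends their gradient dominance argument, and Proposition 2 builds on their observation that $f$ is not star-convex.

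**LQR with structured policy.** Gravell et al. (2019) applied proximal gradient to regularized LQR with multiplicative noise. They warned that a convex penalty can destroy gradient dominance, and they asked for conditions that ensure a unique local minimum. Theorem 1(c) gives one in the noiseless case. Bu et al. (2019) proved a sublinear stationarity bound under a fixed sparsity pattern, and Cho (2022) studied iterative thresholding in continuous time. We know of no earlier counterexample to (1), and of no proposed proof besides that of Park et al.

**Proximal gradient methods.** Proposition 1 is the standard proximal gradient inequality (Beck & Teboulle, 2009), which Park et al. also use, with one added term. The passage from gradient dominance to a linear rate follows Polyak (1963) and Karimi et al. (2016). We invoke Attouch et al. (2013) only for the last sentence of Theorem 1(a). Neither the rates nor the counterexamples depend on that sentence.

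## 2. Structured Policy for LQR

### 2.1. Problem statement: regularized LQR

Given $\lambda\ge0$ and a convex function $r:\mathbf R^{m\times n}\to[0,\infty)$, the problem is to minimize

$$
F(K)=f(K)+\lambda r(K)
$$

over stable $K$. Examples of $r$ are the lasso $\|K\|_1=\sum|K_{ij}|$, the group lasso, the nuclear norm, and $\|K-K^{\mathrm{ref}}\|_F^2$. All four are semialgebraic, and the first three are Lipschitz. A stable $K$ is *stationary* if $0\in\nabla f(K)+\lambda\partial r(K)$.

### 2.2. Structured Policy Iteration (S-PI)

A step of size $\eta$ from a stable policy $K$ produces

$$
K^+=\operatorname*{argmin}_Z\ \lambda r(Z)+\frac1{2\eta}\|Z-K+\eta\nabla f(K)\|_F^2 .
$$

Equivalently,

$$
K^+=K-\eta V,\qquad V=\nabla f(K)+\lambda G,\qquad G\in\partial r(K^+). \tag{4}
$$

**Linesearch.** The step is *accepted* if $K^+$ is stable and

$$
f(K^+)\le f(K)-\eta\langle\nabla f(K),V\rangle+\frac\eta2\|V\|_F^2. \tag{5}
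$$

Fix $\bar\eta>0$ and $\beta\in(0,1)$. At $K^i$, S-PI tries $\beta\bar\eta,\beta^2\bar\eta,\dots$ and takes the first accepted step, which we write as $K^{i+1}=K^i-\eta_iV^i$. Park et al. prescribe $\bar\eta=O(1/\lambda)$, and their experiments use $\bar\eta=1/\lambda$, $\beta=1/2$ and $K^0=K^{\mathrm{lqr}}$. We consider the infinite sequence of iterates, without a stopping rule.

### 2.3. Convergence analysis of S-PI

**Assumptions.** $K^0$ is stable and $Q,R,\Sigma_0\succ0$. The stepsize bound of Park et al. also needs $Q\succ0$, since its constants divide by $\sigma_{\min}(Q)$.

Write $F_0=F(K^0)$ and $\mathcal S=\{K\text{ stable}:F(K)\le F_0\}$. Set

$$
\mu=\sigma_{\min}(\Sigma_0),\qquad \alpha=\mu\,\sigma_{\min}(R),\qquad c=\frac{F_0}{\mu\,\sigma_{\min}(Q)},\qquad \nu=\mu\|R\|+F_0\|B\|^2,
$$

$$
L=48c^3\nu,\qquad \eta_{\min}=\beta\min(\bar\eta,1/L),\qquad \kappa=\frac1{\alpha\,\eta_{\min}}.
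$$

By (3), every $K\in\mathcal S$ satisfies

$$
\mu I\preceq\Sigma_K\preceq c\mu I,\qquad \operatorname{Tr}P_K\le F_0/\mu,\qquad \|H_K\|\le\nu/\mu. \tag{6}
$$

In particular $c\ge1$ and $\kappa>1$. When $\bar\eta$ is a constant multiple of $1/\lambda$, our $\eta_{\min}$ has all the monotonicity properties listed after (1). It does not involve $\|A\|$, $\Delta$ or the dimensions.

We begin with the exact expansion of the cost.

**Lemma 1.** *For stable $K$ and $Z$, let $D=Z-K$ and $W=\Sigma_K^{-1}\Sigma_Z-I$. Then*

$$
f(Z)=f(K)+\langle\nabla f(K),D\rangle+\langle\nabla f(K)W,D\rangle+\operatorname{Tr}(D^TH_KD\,\Sigma_Z),
$$

*and the last term is at least $\alpha\|D\|_F^2$.*

The term $\langle\nabla f(K)W,D\rangle$ is missing from the proof of Lemma 2 of Park et al. It is of second order in $D$ and can cancel the last term.

The next two lemmas control the linesearch.

**Lemma 2.** *Let $K$ be stable with $\|\Sigma_K\|\le s\mu$, and suppose that $t=\|B\|\,\|Z-K\|_F\le1/(6s)$. Then $Z$ is stable, $\Sigma_Z\preceq2\Sigma_K$, and $\|\Sigma_Z-\Sigma_K\|\le6s^2\mu t$.*

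**Lemma 3.** *From any $K\in\mathcal S$, every step of size $\eta\le1/L$ is accepted. Moreover, $\|\nabla f(K)\|_F^2\le2L\big(f(K)-f(K^{\mathrm{lqr}})\big)$.*

Descent and both linear rates come from the following inequality.

**Proposition 1.** *For an accepted step from $K$ and any stable $Z$, with $D$ and $W$ as in Lemma 1,*

$$
F(K^+)-F(Z)\le-\langle V+\nabla f(K)W,\,D\rangle-\alpha\|D\|_F^2-\frac\eta2\|V\|_F^2. \tag{7}
$$

The set $\mathcal S$ is compact. Indeed, it is bounded because $f(K)\ge\alpha\|K\|_F^2$. Its limit points are stable by Lemma 2 with $s=c$, and $F$ is continuous at stable policies. Hence $F$ has a global minimizer $K^\star$, with value $F^\star$. Define

$$
\tau=\frac{\|\Sigma_{K^\star}\|}{\mu}\in[1,c],\qquad \ell=12\tau^2\|B\|,\qquad \gamma=\sup\{\|G\|_F:G\in\partial r(K),\ K\in\mathcal S\}<\infty .
$$

**Theorem 1.** *The iterates of S-PI have the following properties.*

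**(a) Any weight and any start.** *They stay in $\mathcal S$, every $\eta_i\ge\eta_{\min}$, and*

$$
\sum_{i\ge0}\|V^i\|_F^2\le\frac{2(F_0-F^\star)}{\eta_{\min}}.
$$

*Every accumulation point is stationary. If $r$ is semialgebraic, the whole sequence converges.*

**(b) Near-optimal start.** *If $8L\ell^2\big(F_0-f(K^{\mathrm{lqr}})\big)\le\alpha^2$, then (1) holds for all $N$.*

**(c) Small weight.** *If $2\lambda\gamma\ell\le\alpha$, then $K^\star$ is the only stationary point in $\mathcal S$. With $\bar\kappa=\tau^2\kappa$, for all $N$,*

$$
\begin{aligned}
F(K^N)-F^\star&\le(1-1/\bar\kappa)^N\,(F_0-F^\star),\\
\|K^N-K^\star\|_F^2&\le4\bar\kappa^2\,(1-1/\bar\kappa)^N\,\|K^0-K^\star\|_F^2 .
\end{aligned} \tag{8}
$$

One may enlarge $\bar\kappa$ to $c^2\kappa$ in (8). This constant has the form required in (1), because $\eta_{\min}/c^2$ is again a monotone lower bound on the stepsizes.

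**Corollary 1.** *Fix $A,B,Q,R,\Sigma_0$ and $r$. There is $\lambda_0>0$ such that the following hold for all $\lambda\le\lambda_0$.*

1. *S-PI started at $K^{\mathrm{lqr}}$ satisfies (1).*
2. *If $r$ is Lipschitz, then $F$ has exactly one stationary point, and (8) holds from every stable $K^0$.*

## 3. Counterexamples

We now show that the hypotheses of (b) and (c) cannot be dropped, and that the prefactor in (8) cannot be replaced by one.

### 3.1. Synthetic systems

For a parameter $a$, take

$$
A=T(4,16a),\qquad B=R=\Sigma_0=I_3,\qquad Q=3I_3,\qquad\text{where } T(p,q)=\begin{pmatrix}0&p&0\\0&0&q\\0&0&0\end{pmatrix}.
$$

Consider the policies $K(x,y)=T(2x-3,\ y-16a)$. They are all stable, since $M_K=T(2x+1,y)$ is nilpotent. The system is controllable and $\Delta$ may be any large enough number, so the assumptions of Park et al. hold.

The solutions of (2) are diagonal:

$$
\begin{aligned}
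P_K&=\operatorname{diag}\big(3,\ \ 16x^2+15,\ \ 3+(y-16a)^2+(16x^2+15)y^2\big),\\
\Sigma_K&=\operatorname{diag}\big(1+(2x+1)^2(1+y^2),\ \ 1+y^2,\ \ 1\big).
\end{aligned}
$$

The cost $\operatorname{Tr}P_K$ and the full $3\times3$ gradient $2(K+P_KM_K)\Sigma_K$ are therefore

$$
\begin{aligned}
f(K(x,y))&=21+240a^2+16\big[x^2(1+y^2)+(y-a)^2\big],\\
\nabla f(K(x,y))&=T\big(16x(1+y^2),\ 32(x^2y+y-a)\big).
\end{aligned} \tag{9}
$$

The gradient vanishes at $K(0,a)$, so $K^{\mathrm{lqr}}=K(0,a)$ by Lemma 1. For $a=1$,

$$
f(K(1+u,1-u))=293+32u+16u^4 .
$$

Thus $f$ is not strongly convex near $K(1,1)$, contrary to Lemma 2 of Park et al.

### 3.2. Results

**Sublinear convergence.** A suitable weight moves the minimizer to this flat point.

**Theorem 2.** *Let $a=1$ and $\lambda=32$, and let $r$ be the lasso or the nuclear norm. Run S-PI from $K^0=K^{\mathrm{lqr}}=T(-3,-15)$ with $\bar\eta=1/\lambda$ and $\beta=1/2$. Then $K^N$ converges to $\bar K=T(-1,-15)$, and*

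$$
\|K^N-\bar K\|_F\ge\frac1{N+1}\qquad\text{for all }N\ge0 .
$$

*For the lasso, $\bar K$ is the unique global minimizer of $F$ over all stable $3\times3$ policies.*

Hence (1) fails for every finite $\kappa$ and every choice of $K^\star$, even if a constant prefactor is allowed. A rescaling in Appendix B gives the same failure for any constant in $\bar\eta=O(1/\lambda)$ and any $\beta$.

**Increase of the distance.** A small weight restores a linear rate, but it does not restore (1).

**Proposition 2.** *Let $a=4$ and $K^0=K(4,1)$, and let $r$ be any nonnegative convex regularizer. For all sufficiently small $\lambda\ge0$ and all $\bar\eta,\beta$, S-PI converges to $K^\star$ and*

$$
\|K^1-K^\star\|_F>\|K^0-K^\star\|_F .
$$

## 4. Conclusion and Discussion

The linear convergence theorem for S-PI does not hold in its published generality. Its stepsize claim is true, and so is convergence to a stationary point for the four penalties of Section 2.1. The linear rate needs a further hypothesis, and Theorem 1 gives two sufficient ones.

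Our thresholds are conservative, and we do not claim that they cover the weights in the experiments of Park et al. Their model-free theorem is derived from the contraction behind (1), so that proof also needs repair. We have not treated the model-free setting.

## A. Proof for Convergence Analysis of S-PI

**Proof of Lemma 1.** Substituting $Z=K+D$ and using (2) gives

$$
Q+Z^TRZ+M_Z^TP_KM_Z-P_K=D^TE_K+E_K^TD+D^TH_KD .
$$

Multiply by $\Sigma_Z$ and take traces. By (2) and (3), the left side becomes $f(Z)-f(K)$. The right side becomes $\langle2E_K\Sigma_Z,D\rangle+\operatorname{Tr}(D^TH_KD\Sigma_Z)$, and $2E_K\Sigma_Z=\nabla f(K)(I+W)$. The lower bound follows from $H_K\succeq R$ and $\Sigma_Z\succeq\Sigma_0$. ∎

**Proof of Lemma 2.** Let $X=M_Z\Sigma_KM_Z^T-M_K\Sigma_KM_K^T$. By (2), $\|M_K\Sigma_K^{1/2}\|\le\|\Sigma_K\|^{1/2}$. Also $s\ge1$, so $t\le1$. Expanding $M_Z=M_K+B(Z-K)$ gives

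$$
\|X\|\le(2t+t^2)\|\Sigma_K\|\le3st\mu .
$$

Thus $\pm X\preceq3st\,\Sigma_0$, where $3st\le1/2$. It follows that

$$
\Sigma_K-M_Z\Sigma_KM_Z^T=\Sigma_0-X\succ0,
$$

and testing this on left eigenvectors of $M_Z$ shows that $Z$ is stable. Subtracting this equation from the one for $\Sigma_Z$ yields $\Sigma_Z-\Sigma_K=\sum_{j\ge0}M_Z^jX(M_Z^T)^j$. Hence $\pm(\Sigma_Z-\Sigma_K)\preceq3st\,\Sigma_Z$. This gives $\Sigma_Z\preceq2\Sigma_K$, and then the norm bound. ∎

**Proof of Lemma 3.** Write $g=\|\nabla f(K)\|_F$ and $D=K^+-K$. In the factorization

$$
E_K=\begin{bmatrix}R^{1/2}&B^TP_K^{1/2}\end{bmatrix}\begin{bmatrix}R^{1/2}K\\P_K^{1/2}M_K\end{bmatrix},
$$

the first factor has squared spectral norm $\|H_K\|$. The second has squared Frobenius norm $\operatorname{Tr}(P_K-Q)$. So (6) gives $g\le2c\sqrt{\nu F_0}$, and hence $\|B\|g\le2c\nu$.

By (4), convexity and $r\ge0$,

$$
\frac1\eta\|D\|_F^2=-\langle\nabla f(K)+\lambda G,D\rangle\le g\|D\|_F+\lambda r(K)-\lambda r(K^+)\le g\|D\|_F+F_0 .
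$$

If $6c\|B\|\|D\|_F>1$, dividing by $\|D\|_F^2$ would give

$$
1/\eta<6c\|B\|g+36c^2\|B\|^2F_0\le48c^2\nu\le L,
$$

a contradiction. So Lemma 2 applies with $s=c$ and $Z=K^+$. It shows that $K^+$ is stable, $\|\Sigma_{K^+}\|\le2c\mu$, and $\|W\|\le6c^2\|B\|\|D\|_F$. Lemma 1 now gives

$$
f(K^+)-f(K)-\langle\nabla f(K),D\rangle\le\big(6c^2\|B\|g+2c\nu\big)\|D\|_F^2\le14c^3\nu\|D\|_F^2\le\frac{\|D\|_F^2}{2\eta},
$$

which is (5).

The same argument, with the same constants, applies when $r$ is replaced by $0$. For $\eta=1/L$ it gives $f(K^{\mathrm{lqr}})\le f(K-\nabla f(K)/L)\le f(K)-g^2/(2L)$. ∎

**Proof of Proposition 1.** Lemma 1 and the subgradient inequality at $K^+$ give

$$
\begin{aligned}
f(K)&\le f(Z)-\langle\nabla f(K)+\nabla f(K)W,\,D\rangle-\alpha\|D\|_F^2,\\
\lambda r(K^+)&\le\lambda r(Z)-\langle\lambda G,\,D+\eta V\rangle .
\end{aligned}
$$

Add both to (5) and use $\nabla f(K)+\lambda G=V$. ∎

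**Proof of Theorem 1.**

*Part (a).* Taking $Z=K$ in (7) gives

$$
F(K^+)\le F(K)-\frac\eta2\|V\|_F^2. \tag{10}
$$

By induction and Lemma 3, every linesearch ends with $\eta_i\ge\eta_{\min}$ and every $K^i$ lies in $\mathcal S$. Summing (10) gives the stated bound. Hence $V^i\to0$ and $K^{i+1}-K^i\to0$. Since $V^i-\nabla f(K^i)\in\lambda\partial r(K^{i+1})$ and $\partial r$ has closed graph, every accumulation point is stationary.

For the last sentence we use the semialgebraic case of Attouch et al. (2013, Theorem 2.9). Let $F$ be proper, lower semicontinuous and semialgebraic, with limiting subdifferential $\partial F$. Suppose that for some $C_1,C_2>0$ and all $i$,

$$
F(K^{i+1})+C_1\|K^{i+1}-K^i\|_F^2\le F(K^i),\qquad \operatorname{dist}\big(0,\partial F(K^{i+1})\big)\le C_2\|K^{i+1}-K^i\|_F .
$$

The theorem says that if $K^i\to\tilde K$ and $F(K^i)\to F(\tilde K)$ along a subsequence, then the whole sequence converges to $\tilde K$.

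Extend our $F$ by $+\infty$ at unstable policies. It is semialgebraic because $f$ is rational, and all its sublevel sets are compact by the argument given for $\mathcal S$. The first condition follows from (10) and $\eta_i\le\bar\eta$. The second holds because $V^i+\nabla f(K^{i+1})-\nabla f(K^i)\in\partial F(K^{i+1})$, where $\eta_i\ge\eta_{\min}$ and the smooth map $\nabla f$ is Lipschitz on the compact set $\mathcal S$. Compactness and continuity supply the subsequence.

*A bound used in both (b) and (c).* Take $Z=K^\star$ and any stable $K$. Then

$$
\|I+W\|\le\tau,\qquad\|W\|\le\ell\|D\|_F. \tag{11}
$$

The first bound follows from $\Sigma_K\succeq\mu I$. For the second, put $t=\|B\|\|D\|_F$. If $t\le1/(6\tau)$, Lemma 2 centered at $K^\star$ gives $\|W\|\le6\tau^2t$. Otherwise $\|W\|\le1+\tau\le12\tau^2t$.

*Part (b).* By Lemma 3 and the hypothesis, $\ell\|\nabla f(K)\|_F\le\alpha/2$ on $\mathcal S$. The left side of (7) is nonnegative, so (11) gives

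$$
\langle V,D\rangle+\frac\eta2\|V\|_F^2\le-\frac\alpha2\|D\|_F^2 .
$$

Therefore

$$
\|K^\star-K^+\|_F^2=\|D+\eta V\|_F^2\le(1-\alpha\eta)\|K^\star-K\|_F^2 .
$$

Iterating with $\eta_i\ge\eta_{\min}$ proves (1).

*Part (c).* By (4), $V+\nabla f(K)W=V(I+W)-\lambda GW$. For an accepted step from $K\in\mathcal S$, we have $K^+\in\mathcal S$ and so $\|G\|_F\le\gamma$. Then (7), (11) and the hypothesis give

$$
0\le F(K^+)-F^\star\le\tau\|V\|_F\|D\|_F-\frac\alpha2\|D\|_F^2-\frac\eta2\|V\|_F^2. \tag{12}
$$

At a stationary $K\in\mathcal S$, every step has $V=0$ and is accepted. So (12) forces $K=K^\star$.

Now write $\delta_i=F(K^i)-F^\star$, $v_i=\|V^i\|_F$ and $e_i=\|K^i-K^\star\|_F$. Apply (12) at $K^i$, with $\eta_i$ lowered to $\eta_{\min}$. Maximizing the right side over $e_i$ and using (10) gives

$$
\delta_{i+1}\le(\bar\kappa-1)\frac{\eta_{\min}}2v_i^2\le(\bar\kappa-1)(\delta_i-\delta_{i+1}).
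$$

Thus $\delta_{i+1}\le(1-1/\bar\kappa)\delta_i$, which is the first line of (8).

For the second line, maximize over $v_0$ instead to get $\delta_1\le\frac\alpha2(\bar\kappa-1)e_0^2$. The nonnegativity in (12) also gives $e_N\le2\tau v_N/\alpha$. Using (10) once more, for $N\ge1$,

$$
e_N^2\le\frac{8\bar\kappa}{\alpha}\,\delta_N\le\frac{8\bar\kappa}{\alpha}\Big(1-\frac1{\bar\kappa}\Big)^{N-1}\delta_1\le4\bar\kappa^2\Big(1-\frac1{\bar\kappa}\Big)^Ne_0^2 .
$$

The case $N=0$ is trivial. ∎

**Proof of Corollary 1.** By (3), $\tau\le F(K^{\mathrm{lqr}})/(\mu\,\sigma_{\min}(Q))$. So $\ell$ is bounded for $\lambda\le1$, independently of $K^0$.

If $K^0=K^{\mathrm{lqr}}$, then $L$ is also bounded and $F_0-f(K^{\mathrm{lqr}})=\lambda r(K^{\mathrm{lqr}})$. Hence (b) applies for small $\lambda$.

If $r$ is Lipschitz, then $\gamma$ is at most its Lipschitz constant. Hence (c) applies for small $\lambda$ to all stable $K^0$ at once. Choosing $K^0$ to be any stationary point gives uniqueness. ∎

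## B. Proof for Counterexamples

**Proof of Theorem 2.** Every trial stepsize satisfies $\eta\le\beta\bar\eta=1/64$. The singular values of $T(p,q)$ are $|p|$, $|q|$ and $0$. So for both penalties, the proximal map soft-thresholds $p$ and $q$ by $32\eta$.

*The iterates stay in a box.* Let $(x,y)\in[0,1]\times[1,2]$. By (9), adding $T(32\eta,32\eta)$ to the gradient step from $K(x,y)$ gives $K(x^+,y^+)$, where

$$
x^+=x+8\eta\big(2-x(1+y^2)\big),\qquad y^+=y+32\eta\big(2-y(1+x^2)\big). \tag{13}
$$

Since $8\eta(1+y^2)\le1$, the number $x^+$ is a convex combination of $x$ and $2/(1+y^2)\in[0,1]$. Since $32\eta(1+x^2)\le1$, the number $y^+$ is a convex combination of $y$ and $2/(1+x^2)\in[1,2]$. So $(x^+,y^+)$ is in the box.

In particular, both nonzero entries of $K(x^+,y^+)$ are negative, so this matrix is exactly the soft-thresholded gradient step. As $K^0=K(0,1)$, all iterates stay in the box and obey (13).

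*They converge to $\bar K=K(1,1)$.* By Theorem 1(a), $V^i\to0$. So every accumulation point satisfies $x(1+y^2)=2=y(1+x^2)$. Subtracting gives $(y-x)(1-xy)=0$. If $x=y$, the box forces $x=y=1$. If $xy=1$, then $x+y=2$, and again $x=y=1$.

*They converge slowly.* Put $d=4(1-x)+(y-1)\in[0,5]$. In the box, $0\le y-x\le d$ and $1-xy\le1-x\le d/4$. So (13) gives

$$
d^+=d-32\eta\,(y-x)(1-xy)\ge d-\frac{d^2}8 .
$$

For $d>0$ it follows that $d^+>0$ and

$$
\frac1{d^+}\le\frac1d+\frac1{8-d}\le\frac1d+\frac13 .
$$

Since $d_0=4$, we obtain $d_N\ge3/(N+1)$. By the Cauchy–Schwarz inequality,

$$
\|K^N-\bar K\|_F=\sqrt{4(1-x_N)^2+(y_N-1)^2}\ \ge\ \frac{d_N}{\sqrt5}\ \ge\ \frac1{N+1}.
$$

*Global optimality for the lasso.* By (9), $F(\bar K)=293+32\cdot16=805$. For an arbitrary stable $K$, define $x,y$ by $K_{12}=2x-3$ and $K_{23}=y-16$. Let $w$ be the sum of the absolute values of the other seven entries, and put $z=xy+K_{13}(K_{11}+K_{33})/2$. Then

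$$
|z-xy|\le w^2/8,\qquad (M_K^2)_{13}=2z+y,\qquad (KM_K)_{13}=2z-3y .
$$

In the series $f(K)=\sum_{j\ge0}\big(3\|M_K^j\|_F^2+\|KM_K^j\|_F^2\big)$, keep only these two entries, the term $3\|I\|_F^2$, and the $(1,2)$ and $(2,3)$ entries of $M_K$ and $K$. This gives

$$
f(K)\ge277+16(x^2+y^2-2y+z^2).
$$

Together with $\|K\|_1\ge19-2x-y+w$, we get

$$
\begin{aligned}
\frac{F(K)-805}{16}&\ge(x-2)^2+(y-2)^2+z^2+2w-3\\
&=(x+y-2)^2+(z-1)^2+2(w+z-xy).
\end{aligned}
$$

The first expression is positive if $w\ge2$, and the second is positive if $0<w<2$. If $w=0$, the second equals $(x+y-2)^2+(xy-1)^2$, which vanishes only at $\bar K$. ∎

**Other linesearch parameters.** Suppose that $\bar\eta=C/\lambda$ for some $C>0$, and let $\beta\in(0,1)$ be arbitrary. Put $\varepsilon=1/(2C)$ and replace $(B,R,\lambda)$ by $(\varepsilon I,\varepsilon^2I,32\varepsilon)$. The new objective at $K$ equals the old one at $\varepsilon K$. So $\varepsilon K^i$ follows (13) with stepsizes $\varepsilon^2\eta_i\le1/64$, and the proof above applies to it.

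**Proof of Proposition 2.** By (9), $\nabla f(K^0)=T(128,416)$ and $K^{\mathrm{lqr}}-K^0=T(-8,3)$. Their inner product is $224$.

For $\lambda\le1$, the set $\mathcal S$ lies in the fixed compact set $\{f\le f(K^0)+r(K^0)\}$, so $\gamma$ and $\ell$ are bounded. For small $\lambda$, Theorem 1(c) therefore gives $K^N\to K^\star$. By Lemma 1 at $K^{\mathrm{lqr}}$ and by (4),

$$
\alpha\|K^\star-K^{\mathrm{lqr}}\|_F^2\le f(K^\star)-f(K^{\mathrm{lqr}})\le\lambda r(K^{\mathrm{lqr}}),\qquad \|V^0-\nabla f(K^0)\|_F\le\lambda\gamma .
$$

Hence $\langle V^0,K^\star-K^0\rangle\to224$ as $\lambda\to0$, uniformly in the accepted stepsize. Once this inner product is positive,

$$
\|K^\star-K^1\|_F^2=\|K^\star-K^0+\eta_0V^0\|_F^2>\|K^\star-K^0\|_F^2 . \qquad ∎
$$
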